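# How Large Can Clusters Be? Sharp Limits for Mean Estimation with Missing Responses under Cluster Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ observations with responses missing at random fall into $G$ independent clusters. With known nuisance functions, the doubly robust estimator of the mean can converge much faster than $G^{-1/2}$. We ask when any feasible estimator can keep up with this oracle if the dependence within clusters is unknown. Let the propensity score and outcome regression have Hölder smoothness $\alpha$ and $\beta$ in dimension $d$, with $\alpha+\beta>d/2$. For clusters of comparable size, the oracle rate is uniformly attainable if and only if $n/G=O(G^{\xi})$, where

$$
\xi=\begin{cases}\dfrac{2(\alpha+\beta)-d}{2(\alpha+\beta)+d}, & |\alpha-\beta|\le d/2,\\[3mm] \min\Big\{1-\dfrac{d}{2\max(\alpha,\beta)},\ \dfrac{2\min(\alpha,\beta)}{d}\Big\}, & |\alpha-\beta|> d/2.\end{cases}
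$$

There is no logarithmic gap, and the covariate density need not be smooth. We also find the critical exponent for asymptotic equivalence with the oracle, which is strictly smaller when $|\alpha-\beta|>d/2$. Between the two thresholds, confidence intervals of oracle length exist, although no estimator has the usual influence function expansion uniformly over the model.

## 1 Introduction

Ratings, test scores and clinical outcomes are often both incomplete and grouped. In language model evaluation, for example, each user contributes many messages and rates only some of them. The standard correction for missingness is the doubly robust estimator (Robins et al., 1994). The standard correction for grouping is a cluster-robust variance, whose theory allows cluster sizes to grow (Hansen and Lee, 2019).

Zeng et al. (2025) combine the two. They show that the doubly robust estimator has error of order $\sqrt{\Omega_n/n}$, where $\Omega_n$ measures the within-cluster dependence of the influence function. This error can be as small as $n^{-1/2}$, improving on the $G^{-1/2}$ guarantees of earlier work. Their result assumes that the nuisance errors are small relative to this faster rate.

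That assumption may be hard to meet. A small $\Omega_n$ says that one function of the data is weakly correlated within clusters. Other functions may be strongly correlated, so the nuisance functions may have to be learned from effectively $G$ observations. Enlarging the clusters then helps the oracle more than the statistician. For independent data, the smoothness needed to match the oracle is known (Robins et al., 2009; Liu et al., 2017). For growing clusters, we know only of sufficient conditions for particular estimators.

In this work we determine how large the clusters can be. We first prove an oracle inequality with leading constant arbitrarily close to one and remainder $G^{-(1+\xi)/2}$. The estimator keeps the doubly robust form. Its smoother nuisance function is fitted with almost no bias, and its rougher one is fitted by minimizing the between-cluster variance under moment constraints. We then show that no estimator has a smaller remainder. Finally, we show that matching the oracle's accuracy can be strictly easier than reproducing its value.

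Section 2 gives the model. Sections 3 and 4 contain the upper and lower bounds, Section 5 treats equivalence with the oracle, and Section 6 discusses limitations. Related work, examples and all proofs are in the Appendix.

## 2 Setup and Notation

Cluster $g\in[G]$ has $n_g\ge1$ members. Put $n=\sum_g n_g$ and $m=n/G$, and assume throughout that $\max_g n_g\le\kappa m$ for a constant $\kappa$. We observe $O_{gi}=(W_{gi},R_{gi},R_{gi}Y_{gi})$. Here $W_{gi}\in[0,1]^d$ collects all covariates, and $R_{gi}$ indicates that $Y_{gi}$ is observed.

**Assumption 1 (Homogeneous sampling, missing at random).** The clusters are independent. All triples $(W_{gi},R_{gi},Y_{gi})$ have the same law $P$, under which $R\perp Y\mid W$.

The joint law within a cluster is arbitrary and may differ between clusters. This is the sampling structure used in the proof of Theorem 1 of Zeng et al. (2025). The target is $\theta=\mathbb E Y$. Write $\pi(w)=P(R=1\mid W=w)$, $\mu(w)=\mathbb E(Y\mid W=w)$ and

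$$
\varphi(O)=\mu(W)+\frac{R\{Y-\mu(W)\}}{\pi(W)},\qquad \theta_n^*=\frac1n\sum_{g,i}\varphi(O_{gi}).
$$

The oracle $\theta_n^*$ is unbiased, with variance

$$
\sigma_n^2=\frac{\Omega_n}{n},\qquad \Omega_n=\frac1n\sum_g\operatorname{Var}\Big(\sum_i\varphi(O_{gi})\Big).
$$

**Assumption 2 (Regularity).** We have $|Y|\le1$, $\pi\ge\omega$ and $\Omega_n\ge\omega$, and $W$ has a density with values in $[\omega,1/\omega]$. The Hölder norms satisfy $\|\pi\|_{C^\alpha}\le L$ and $\|\mu\|_{C^\beta}\le L$.

The constants $\omega\in(0,1/4]$ and $L\ge1$ are fixed. The $C^s$ norm bounds the derivatives of order less than $s$ and the Hölder constants of the highest such derivatives. Let $\mathcal P$ be the set of joint laws satisfying both assumptions. We take $\alpha+\beta>d/2$. Below that boundary the oracle rate is unattainable even for $m=1$ (Robins et al., 2009).

Let $\underline s=\min(\alpha,\beta)$ and $\bar s=\max(\alpha,\beta)$, and define

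$$
\xi_1=\frac{2(\alpha+\beta)-d}{2(\alpha+\beta)+d},\qquad \xi_2=1-\frac d{2\bar s},\qquad \xi_3=\frac{2\underline s}{d},
$$

$$
\xi=\min\{\max(\xi_1,\xi_2),\,\xi_3\},\qquad \zeta=\min\Big\{\xi_1,\frac{2\underline s}{2\underline s+d}\Big\}.
$$

Both $\xi$ and $\zeta$ lie in $(0,1)$. If $|\alpha-\beta|\le d/2$, then $\xi=\zeta=\xi_1$. Otherwise $\xi=\min(\xi_2,\xi_3)>\zeta=2\underline s/(2\underline s+d)$. In all cases,

$$
\max(\xi_1,\xi_2)<\frac{2\bar s}{2\bar s+d}.\tag{1}
$$

We write $\operatorname{rms}(X)=(\mathbb EX^2)^{1/2}$, use $|\cdot|$ for the Euclidean norm, and let $P\psi$ denote integration over a new observation. Constants $c,C$ depend only on $\alpha,\beta,d,L,\omega,\kappa$. Estimators may be randomized, and limits are taken as $G\to\infty$.

## 3 Estimation at the Oracle Rate

The two nuisance functions can be treated symmetrically. Set

$$
(f_0,Z;\,h_0,Z')=\begin{cases}(\mu,RY;\ 1/\pi,1),&\beta\le\alpha,\\ (1/\pi,1;\ \mu,RY),&\beta>\alpha.\end{cases}
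$$

Thus $f_0$ has smoothness $\underline s$ and $h_0$ has smoothness $\bar s$, while $\mathbb E(Z\mid W)=\pi f_0$ and $\mathbb E(Z'\mid W)=\pi h_0$. Define

$$
\varphi_{f,h}=Z'f(W)+Zh(W)-Rf(W)h(W),\qquad \langle u,v\rangle=P(Ruv).
$$

The associated norm $\|\cdot\|$ is equivalent to the $L_2(P)$ and Lebesgue $L_2$ norms. We have $\varphi=\varphi_{f_0,h_0}$ and

$$
P\varphi_{f,h}-\theta=-\langle f-f_0,\,h-h_0\rangle.\tag{2}
$$

### 3.1 Fitting the Nuisance Functions

Let $\mathcal V_j$ be the piecewise polynomials of degree at most $\lceil\bar s\rceil$ on the dyadic cubes of side $2^{-j}$. Let $b_j$ be a Lebesgue-orthonormal basis of $\mathcal V_j$, written as a vector.

Fix $\epsilon\in(0,1/(8\kappa)]$ and put $N=\lfloor\epsilon G\rfloor$. Permute the clusters uniformly at random. The first $4N$ form four training folds of size $N$. The rest form the evaluation set $I$, which has $n'$ observations. In folds 1–3 we use only the first member of each cluster, so these folds are i.i.d. samples from $P$ given the permutation. Let $M$ be a sufficiently large constant, and set

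$$
J=\Big\lceil\frac{(1-\xi)\log_2N}{d}\Big\rceil,\qquad K=\Big\lceil\frac{\log_2N}{d}\Big\rceil .
$$

**Step 1: the smoother function.** On fold 1, start at $u_0=0$ and run

$$
u_t=u_{t-1}+\eta_t\,b_J(W_t)\{Z_t'-R_t\,b_J(W_t)^\top u_{t-1}\},\qquad \eta_t=\frac{M}{t+M^22^{Jd}}.\tag{3}
$$

Put $\hat h=b_J^\top u_N$. Repeat this on fold 2, and clip the result to $[-1/\omega,1/\omega]$ to obtain $\tilde h$.

**Step 2: candidates for the rougher function.** For $v=(v_0,\dots,v_K)$ with $v_j\in\mathcal V_j$, write $f_v=\sum_jv_j$. Let $\mathbb P_3$ be the empirical law of fold 3. Let $\mathcal C$ be the convex set of those $v$ for which

$$
\|v_j\|_\infty\le M2^{-j\underline s}\quad(0\le j\le K),\qquad \big|\mathbb P_3\{b_j(Z-Rf_v)\}\big|\le M\sqrt{2^{jd}/N}\quad(J\le j\le K).
$$

**Step 3: variance minimization.** For $x=(\vartheta,v)$, define

$$
r_g(x)=\frac1m\sum_i\{\varphi_{f_v,\tilde h}(O_{gi})-\vartheta\},\qquad |x|_*^2=\vartheta^2+\sum_{j=0}^K2^{jd+(K-j)d(1-\xi)/2}\int v_j^2 .
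$$

Let $\hat x=(\hat\vartheta,\hat v)$ minimize $\sum_{g\in\text{fold }4}r_g(x)^2+|x|_*^2/\epsilon$ over $\mathbb R\times\mathcal C$. If $\mathcal C$ is empty, take $\hat x=0$. With $\hat f=f_{\hat v}$, the estimator is

$$
\hat\theta=\frac1{n'}\sum_{g\in I}\sum_i\varphi_{\hat f,\hat h}(O_{gi}).
$$

**Theorem 1.** *If $\epsilon G\ge C$, then for every $m$ and every law in $\mathcal P$,*

$$
\operatorname{rms}(\hat\theta-\theta)\le(1+C\epsilon)\,\sigma_n+C(\epsilon G)^{-(1+\xi)/2}.
$$

The estimator does not use $\Omega_n$. The three exponents in the remainder arise as follows.

- Removing the bias at a resolution of $k$ cells adds noise $\sqrt k/G$ and leaves bias $k^{-(\alpha+\beta)/d}$. Balancing the two gives $\xi_1$.
- Step 2 limits the error of $\hat f$ at that resolution to $\sqrt{k/G}$. Bias removal can therefore stop once $k^{-\bar s/d}\le G^{-1/2}$, which gives $\xi_2$.
- When $\sigma_n$ is small, Step 3 is a nearly noiseless regression. Its error is governed by the approximation rate $G^{-\underline s/d}$, which gives $\xi_3$.

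Inference uses the cluster-robust variance with a vanishing floor:

$$
\hat\sigma^2=\frac1{n'^2}\sum_{g\in I}\Big[\sum_i\{\varphi_{\hat f,\hat h}(O_{gi})-\hat\theta\}\Big]^2+\frac\epsilon n .
$$

**Corollary 1.** *Let $m=o(G^\xi)$ and $\epsilon=(m/G^\xi)^{1/4}$. For every $z>0$, uniformly over $\mathcal P$,*

$$
\mathbb P(|\hat\theta-\theta|\le z\hat\sigma)\ge2\Phi(z)-1-o(1),\qquad \mathbb E\hat\sigma^2\le\{1+o(1)\}\sigma_n^2 .
$$

## 4 Lower Bounds

The remainder in Theorem 1 cannot be improved, even at the price of a large constant in front of $\sigma_n$.

**Theorem 2.** *For every $A\ge1$ there are $c_A,C_A>0$ with the following property. If $G\ge C_A$ and $m\ge C_AG^\xi$, then for every estimator $\check\theta$ some law in $\mathcal P$ satisfies*

$$
\mathbb P\Big(|\check\theta-\theta|\ge A\sigma_n+c_AG^{-(1+\xi)/2}\Big)\ge\frac14 .
$$

The laws in the proof are random-effects models with uniform covariates and binary outcomes. Together, Theorems 1 and 2 give the exact threshold.

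**Corollary 2.** *The sequence*

$$
\inf_{\check\theta}\ \sup_{\mathcal P}\ \frac{\mathbb E(\check\theta-\theta)^2}{\Omega_n/n}
$$

*is bounded if and only if $m=O(G^\xi)$. If $m=o(G^\xi)$, its limit superior is at most one.*

As both smoothness indices grow, $\xi$ approaches one. The threshold then approaches the condition $\max_gn_g^2/n\to0$ in the central limit theorem of Hansen and Lee (2019). At any finite smoothness, nuisance estimation imposes the stricter limit.

For bounded $\Omega_n$, Corollary 1 of Zeng et al. (2025) requires the influence function to be estimated with error $o(m^{-1/2})$. They note that this comes from a worst-case bound and may not be tight under independence within clusters. The next result shows that its order cannot be relaxed merely because the influence values are uncorrelated.

**Corollary 3.** *Let $a\in(0,1/2]$. For every estimator $\check\theta$ there is a law satisfying Assumptions 1–2, except for the smoothness of $\mu$, such that $\pi\equiv1/2$, $\|\mu\|_\infty\le a$, the $\varphi(O_{gi})$ are pairwise uncorrelated, and*

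$$
\mathbb P\big(|\check\theta-\theta|\ge ca/\sqrt G\big)\ge1/4 .
$$

Here the propensity score is known, and the pilot $\hat\mu=0$ has error at most $a$. If nothing else is known about $\mu$, the rate $n^{-1/2}$ requires $a=O(m^{-1/2})$.

## 5 Asymptotic Equivalence with the Oracle

The usual route to inference is the expansion $\check\theta=\theta_n^*+o(\sigma_n)$. Understood in mean square, it has its own critical exponent.

**Theorem 3.** *Let $\mathcal D_G=\inf_{\check\theta}\sup_{\mathcal P}\mathbb E(\check\theta-\theta_n^*)^2/\sigma_n^2$.*

1. *If $m/G^\zeta\to0$, then $\mathcal D_G\to0$.*
2. *If $m/G^\zeta\to\infty$, then $\liminf\mathcal D_G>0$.*

Suppose that $|\alpha-\beta|>d/2$ and $G^\zeta\ll m\ll G^\xi$. Then no estimator has the expansion uniformly, yet Corollary 1 gives valid intervals that are asymptotically no longer than the oracle's. The reason is that Step 3 does not need to recover $f_0$. It needs only a candidate that cancels as much between-cluster variation as $f_0$ does.

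## 6 Discussion

Convergence faster than $G^{-1/2}$ is possible with estimated nuisance functions, but uniform adaptation to $\Omega_n$ stops at $G^{-(1+\xi)/2}$. Beyond about $G^\xi$ observations per cluster, the variance of the influence function no longer describes the accuracy that can be guaranteed.

The lower bounds use dependence among responses and among response indicators. Zeng et al. (2025) also display a likelihood in which members are conditionally independent given the covariates. Our upper bounds cover that submodel, but our lower bounds do not. The estimator requires the smoothness indices and model constants, and we have not studied it numerically. Adaptation to unknown smoothness, very unequal cluster sizes and sequential sampling are not treated here.

## References

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation: *Journal of Complexity* 31 (2015), 502–516.

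Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Balkus, S. V., Laith, H. and Hejazi, N. S. (2026). On the use of cross-fitting in causal machine learning with correlated units. arXiv:2601.10899.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique* 334, 495–500.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR* 2, 499–526.

Cao, W., Tsiatis, A. A. and Davidian, M. (2009). Improving efficiency and robustness of the doubly robust estimator for a population mean with incomplete data. *Biometrika* 96, 723–734.

Chiba, H. and Morikawa, K. (2026). Semiparametric efficient inference under non-informative complex survey designs. arXiv:2609.17288.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Annals of Statistics* 29, 1–65.

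Hansen, B. E. and Lee, S. (2019). Asymptotic theory for clustered samples. *Journal of Econometrics* 210, 268–290.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: Beyond series regression. arXiv:2403.15175.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Park, C. and Kang, H. (2021). A more efficient, doubly robust, nonparametric estimator of treatment effects in multilevel studies. arXiv:2110.07740.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA* 89, 846–866.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

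Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

Rubin, D. B. and van der Laan, M. J. (2008). Empirical efficiency maximization. *International Journal of Biostatistics* 4(1).

Srebro, N., Sridharan, K. and Tewari, A. (2010). Smoothness, low noise and fast rates. *NeurIPS* 23.

Su, F. and Ding, P. (2021). Model-assisted analyses of cluster-randomized experiments. arXiv:2104.04647.

Young, E. H. and Shah, R. D. (2024). Sandwich boosting for accurate estimation in partially linear models for grouped data. arXiv:2307.11401.

Zeng, Z., Arbour, D., Feller, A., Dasgupta, I., Sinha, A. R. and Kennedy, E. H. (2025). Handling missing responses under cluster dependence with applications to language model evaluation. arXiv:2510.20928.

# Appendix

## A Related Work

Zeng et al. (2025) is the closest work, and supplies the sampling model and the benchmark $\Omega_n$. Chiba and Morikawa (2026) give a similar sufficient condition for cluster surveys, involving the product of group size and nuisance mean squared error. Balkus et al. (2026) study cross-fitting with correlated units. These results concern given estimators, whereas ours locate the boundary for all estimators.

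For independent data, Robins et al. (2008, 2009) identified the rate $G^{-(1+\xi_1)/2}$, which matters there only when it is slower than $G^{-1/2}$. Our first lower bound adapts their random-sign priors. Clustering makes this rate relevant on the other side of $G^{-1/2}$, where it is the answer for $|\alpha-\beta|\le d/2$ but not in general. Fitting undersmoothed nuisance functions on separate folds follows Newey and Robins (2018); see also McClean et al. (2024). Corollary 3 is a structure-agnostic bound in the sense of Balakrishnan et al. (2023).

Choosing a nuisance function to minimize an estimated variance is due to Rubin and van der Laan (2008) and Cao et al. (2009). Related cluster-level criteria appear in Su and Ding (2021), Park and Kang (2021) and Young and Shah (2024). Their purpose is efficiency, whereas here variance minimization changes the exponent of the remainder. Step 2 uses multiresolution residual constraints in the spirit of Davies and Kovac (2001). Step 3 is analyzed by stability (Bousquet and Elisseeff, 2002), giving a low-noise bound of the kind in Srebro et al. (2010). The rate $G^{-1/2-\underline s/d}$ is also that of randomized integration (Bakhvalov, 1959), although our lower bound needs a different construction.

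## B Illustrative Examples

**Example 1 (Small $\Omega_n$ with strong dependence).** Each user writes about one small region of covariate space. Random signs determine which part of the region the user rates more often, and which part the user scores more highly. These tendencies can cancel exactly in the user's average influence value, so that $\Omega_n=\operatorname{Var}\varphi$ as under independence. Yet a user reveals only a region and two signs, however many messages they write. This is the construction of Appendix E.1 with $a=b=0$.

**Example 2 (Comparison of exponents).** The worst-case nuisance rates from $G$ clusters are $G^{-\alpha/(2\alpha+d)}$ and $G^{-\beta/(2\beta+d)}$. With these rates and bounded $\Omega_n$, the conditions of Zeng et al. (2025) become $m=o(G^{\xi_{\rm DR}})$, where

$$
\xi_{\rm DR}=\frac{4\alpha\beta-d^2}{(2\alpha+d)(2\beta+d)}<\zeta .
$$

For $d=4$ the exponents are as follows.

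| $(\alpha,\beta)$ | $\xi_{\rm DR}$ | $\zeta$ | $\xi$ | Binding exponent |
|---|---|---|---|---|
| $(2,2)$ | $0$ | $1/3$ | $1/3$ | $\xi_1$ |
| $(4,4)$ | $1/3$ | $3/5$ | $3/5$ | $\xi_1$ |
| $(8,2)$ | $3/10$ | $1/2$ | $3/4$ | $\xi_2$ |
| $(8,1)$ | $2/15$ | $1/3$ | $1/2$ | $\xi_3$ |

## C Proof of Theorem 1

Put $\delta=N^{-\xi/2}\asymp\sqrt{2^{Jd}/N}$. Let $\Pi_j$ be the projection onto $\mathcal V_j$ for $\langle\cdot,\cdot\rangle$. It acts cube by cube, so equivalence of norms on polynomials gives

$$
\|\Pi_ju\|_\infty\le C\|u\|_\infty,\qquad \sup_w|b_j(w)|^2\le C2^{jd}.
$$

The piecewise Taylor approximation $T_ju\in\mathcal V_j$ satisfies $\|u-T_ju\|_\infty\le C\|u\|_{C^s}2^{-js}$ for $s\le\bar s$. We repeatedly use $\underline s\ge\xi d/2$. Let $D$ consist of the permutation and the training data.

### C.1 The smoother function

**Lemma 1.** *Write $\Pi_Jh_0=b_J^\top u^*$. Given the permutation, $\mathbb E(u_N-u^*)(u_N-u^*)^\top$ has operator norm at most $C/N$.*

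*Proof.* Write $b=b_J(W_t)$, $k=2^{Jd}$ and $e_t=u_t-u^*$. The matrix $\Sigma=\mathbb E(R_tbb^\top)$ has eigenvalues in $[\omega^2,1/\omega]$, and

$$
e_t=(\mathrm{Id}-\eta_t\Sigma)e_{t-1}+\eta_t\nu_t,\qquad \nu_t=b(Z'_t-R_tb^\top u^*)-(R_tbb^\top-\Sigma)e_{t-1}.
$$

The vector $\nu_t$ has mean zero given the past. Let $\gamma_t=\|\mathbb Ee_te_t^\top\|_{\rm op}$. Since $e_{t-1}$ is independent of observation $t$, every unit vector $y$ satisfies

$$
\mathbb E(y^\top\nu_t)^2\le C+2\gamma_{t-1}\mathbb E|(R_tbb^\top-\Sigma)y|^2\le C_1(1+k\gamma_{t-1}),
$$

with $C_1$ independent of $M$. As $\eta_t\le1/(Mk)$, for large $M$ we obtain

$$
\gamma_t\le(1-\omega^2\eta_t)^2\gamma_{t-1}+C_1\eta_t^2(1+k\gamma_{t-1})\le(1-\omega^2\eta_t)\gamma_{t-1}+C_1\eta_t^2 .
$$

Put $t_0=M^2k$, and take $M$ so that $q=\omega^2M\ge\max(2,1/\xi)$. Iterating from $\gamma_0\le C$ gives

$$
\gamma_N\le C\Big(\frac{t_0+1}{N}\Big)^q+C\sum_{t=1}^N\frac{(t+t_0+1)^{q-2}}{(N+t_0+1)^q}\le CN^{-q\xi}+\frac CN\le\frac CN.\qquad\square
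$$

By (1), $2^{-J\bar s}\le\delta$. Clipping does not increase the error, so Lemma 1 yields

$$
\mathbb E\|\hat h-h_0\|^2+\mathbb E\|\tilde h-h_0\|^2\le C\delta^2.\tag{4}
$$

### C.2 The constraint set

Let $v_0^*=T_0f_0$ and $v_j^*=T_jf_0-T_{j-1}f_0$ for $j\ge1$. Then $f^*=f_{v^*}=T_Kf_0$ satisfies $\|f^*-f_0\|_\infty\le C\delta$.

**Lemma 2.** *The event $\mathcal E=\{v^*\in\mathcal C\}$ has probability at least $1-N^{-2}$. Moreover,*

$$
\mathbb E\|\Pi_j(\hat f-f_0)\|^2\le C2^{jd}/N\qquad(J\le j\le K).\tag{5}
$$

*Proof.* We use the following consequence of Bousquet (2002). Let $S=\sup_\psi|(\mathbb P_3-P)\psi|$ over a separable class with $|\psi-P\psi|\le U$ and $\operatorname{Var}\psi\le\varsigma^2$. With probability at least $1-e^{-y}$,

$$
S\le2\mathbb ES+\varsigma\sqrt{2y/N}+4Uy/(3N).
$$

Apply this to $\{u^\top b_j(Z-Rf^*):|u|\le1\}$ with $y=3\log N$. Here $\mathbb ES\le C\sqrt{2^{jd}/N}$, $\varsigma\le C$ and $U\le C2^{jd/2}$. For $j\ge J$ the bound is at most $C\sqrt{2^{jd}/N}$. Also $|P\{b_j(Z-Rf^*)\}|\le C\delta$ and $\|v_j^*\|_\infty\le C2^{-j\underline s}$. None of these constants depends on $M$, so a union bound over $j$ proves the first claim.

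For (5), let $\Gamma_l$ be the supremum of $|(\mathbb P_3-P)(Ru)|$ over level-$l$ piecewise polynomials $u$ of degree at most $2\lceil\bar s\rceil$ with $\int u^2\le1$. Expanding in an orthonormal basis gives $\mathbb E\Gamma_l^2\le C2^{ld}/N$. The product of a unit element of $\mathcal V_j$ with $\hat v_l$ is a piecewise polynomial of that degree at level $\max(j,l)$. Its $L_2$ norm is at most $M2^{-l\underline s}$. Hence, when $\mathcal C$ is nonempty,

$$
\begin{aligned}
\|\Pi_j(\hat f-f_0)\|&\le C\,|P\{b_j(Z-R\hat f)\}|\\
&\le C\sqrt{2^{jd}/N}+C|(\mathbb P_3-P)(b_jZ)|+C\sum_{l=0}^K2^{-l\underline s}\,\Gamma_{\max(j,l)} .
\end{aligned}
$$

The root mean square of the right side is at most

$$
C\sqrt{2^{jd}/N}+CN^{-1/2}\sum_{l\le K}2^{ld(1-\xi)/2}\le C\sqrt{2^{jd}/N}+C\delta .
$$

The event that $\mathcal C$ is empty contributes at most $CN^{-2}$ to (5). $\square$

### C.3 The conditional bias

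Put $\Delta=\hat f-f_0$. By (2),

$$
\theta-\mathbb E(\hat\theta\mid D)=\langle\hat h-\Pi_Jh_0,\Pi_J\Delta\rangle-\langle h_0-\Pi_Jh_0,\Delta\rangle .
$$

Given the permutation, $\hat h$ and $\Delta$ are independent. By Lemma 1 and (5), the first term has root mean square at most $C\delta/\sqrt N$.

For the second term, the sup-norm constraints give $\|\Delta-\Pi_j\Delta\|\le C2^{-j\underline s}$ for every $j$. If $\xi\le\xi_1$, the term is therefore bounded by

$$
C2^{-J(\alpha+\beta)}\le CN^{-(1-\xi)(\alpha+\beta)/d}\le CN^{-(1+\xi)/2}.
$$

Otherwise $\xi\le\xi_2$, so that $\bar s>d/2$ and $2^{-J\bar s}\le N^{-1/2}$. Telescoping the projections of $h_0$ bounds the term by

$$
C\sum_{j=J+1}^K2^{-j\bar s}\|\Pi_j\Delta\|+C2^{-K(\bar s+\underline s)}.
$$

By (5), its root mean square is at most $C2^{-J\bar s}\delta+CN^{-(1+\xi)/2}$. In both cases,

$$
\operatorname{rms}\{\mathbb E(\hat\theta\mid D)-\theta\}\le CN^{-(1+\xi)/2}.\tag{6}
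$$

### C.4 The conditional variance

By Cauchy–Schwarz, $\|f_v\|_\infty\le C\sum_j2^{jd/2}\|v_j\|\le C|x|_*$ for every $x=(\vartheta,v)$. Since $\tilde h$ is bounded and $n_g\le\kappa m$, each $r_g$ is affine and $C_2$-Lipschitz for $|\cdot|_*$, with $C_2$ a constant. The point $x^*=(\theta,v^*)$ satisfies

$$
|x^*|_*^2\le1+C\sum_{j\le K}2^{jd(1-\xi)+(K-j)d(1-\xi)/2}\le CN\delta^2 .
$$

Condition on the identities and data of folds 1–3, and suppose that $\mathcal E$ holds. The remaining clusters are exchangeable because of the random permutation. Fix a position $g\in I$, and add that cluster to fold 4. Let $x^+$ solve Step 3 with these $N+1$ clusters, and let $x^{-l}$ solve it with cluster $l$ removed. Thus $x^{-g}=\hat x$.

Adding the first-order optimality conditions of the two convex problems gives

$$
\epsilon^{-1}|x^+-x^{-l}|_*^2\le C_2\,|r_l(x^+)|\,|x^+-x^{-l}|_* .
$$

Hence $|r_l(x^{-l})|\le(1+C_2^2\epsilon)|r_l(x^+)|$. By optimality of $x^+$,

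$$
\sum_lr_l(x^{-l})^2\le(1+C\epsilon)^2\Big\{\sum_lr_l(x^*)^2+|x^*|_*^2/\epsilon\Big\}.
$$

Off $\mathcal E$, $r_g(\hat x)$ is bounded, because $\hat f$ is bounded and $\hat\vartheta$ is a shrunken average of bounded values. Taking expectations and using exchangeability, we get

$$
\operatorname{rms}\{r_g(\hat x)\}\le(1+C\epsilon)\operatorname{rms}\{r_g(x^*)\}+C\delta/\sqrt\epsilon.\tag{7}
$$

For any function $\psi$ determined by $D$, Cauchy–Schwarz gives

$$
\mathbb E\Big\{\frac1m\sum_i\psi(O_{gi})\Big\}^2\le\kappa^2\,\mathbb EP\psi^2.\tag{8}
$$

Position $g$ holds a uniformly chosen cluster, so $m^{-1}\sum_i\{\varphi(O_{gi})-\theta\}$ has mean square $G\sigma_n^2$. Also

$$
\varphi_{f^*,\tilde h}-\varphi=(Z-Rf^*)(\tilde h-h_0)+(Z'-Rh_0)(f^*-f_0).
$$

By (4) and (8), $\operatorname{rms}\{r_g(x^*)\}\le\sqrt G\sigma_n+C\delta$. Since $\varphi_{\hat f,\hat h}-\varphi_{\hat f,\tilde h}=(Z-R\hat f)(\hat h-\tilde h)$, the same two bounds and (7) give

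$$
\operatorname{rms}\Big[\frac1m\sum_i\{\varphi_{\hat f,\hat h}(O_{gi})-\hat\vartheta\}\Big]\le(1+C\epsilon)\sqrt G\sigma_n+C\delta/\sqrt\epsilon .
$$

Given $D$, the evaluation clusters are independent and $\hat\vartheta$ is constant. As $n'\ge(1-4\kappa\epsilon)n$,

$$
\{\mathbb E\operatorname{Var}(\hat\theta\mid D)\}^{1/2}\le(1+C\epsilon)\sigma_n+C\delta/\sqrt{\epsilon G}.
$$

Together with (6), this proves the theorem. $\square$

## D Proof of Corollary 1

The choice of $\epsilon$ gives $\epsilon\to0$, $N^{-1-\xi}=o(\epsilon/n)$ and $\epsilon G/m\to\infty$. For $g\in I$, let

$$
X_g=\frac1{n'}\sum_i\{\varphi_{\hat f,\hat h}(O_{gi})-P\varphi_{\hat f,\hat h}\},
$$

and define $\tilde X_g$ in the same way with $\tilde h$ in place of $\hat h$. Given $D$, these pairs are independent and centered. Moreover $|\tilde X_g|\le C/G$, and (4) and (8) give $\mathbb E\sum_g(X_g-\tilde X_g)^2=o(\epsilon/n)$.

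Let $\varsigma^2=\sum_g\operatorname{Var}(\tilde X_g\mid D)+\epsilon/n$, so that $G\varsigma\ge\sqrt{\epsilon G/m}\to\infty$. By (6),

$$
\hat\theta-\theta=\sum_g\tilde X_g+o_{\mathbb P}(\varsigma).
$$

The summands $\tilde X_g/\varsigma$ are uniformly $o(1)$, and their total conditional variance is at most one. By Lindeberg's theorem, every subsequential limit of the conditional law of their sum is centered normal with variance at most one.

Next,

$$
\hat\sigma^2=\sum_g\Big(X_g-\frac{n_g}{n'}\sum_lX_l\Big)^2+\frac\epsilon n .
$$

We have $\sum_g(n_g/n')^2\le C/G$ and $\operatorname{Var}(\sum_g\tilde X_g^2\mid D)\le C\varsigma^2/G^2=o(\varsigma^4)$. The Euclidean triangle inequality then gives $\hat\sigma/\varsigma\to1$ in probability, which proves coverage. It also gives

$$
\mathbb E\hat\sigma^2\le(1+CG^{-1/2})^2\,\mathbb E\operatorname{Var}(\hat\theta\mid D)+\epsilon/n\le\{1+o(1)\}\sigma_n^2 .
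$$

All bounds are uniform over $\mathcal P$. $\square$

## E Proof of Theorem 2

In both constructions, the clusters draw i.i.d. latent variables $\Lambda_g$. Given $\Lambda_g$, members are i.i.d. with outcomes in $\{-1,1\}$. We specify the law of $W$, the response probability $p(W)\in[1/4,3/4]$, and the conditional mean $z(W)\in[-1/4,1/4]$ of $RY$. Averaging over $\Lambda_g$ determines $\pi$ and $\mu$. Unobserved outcomes are drawn independently with mean $\mu(W)$, so Assumption 1 holds.

We will always have $W$ marginally uniform and $|\mu|\le1/2$. Hence $\operatorname{Var}\varphi\ge\mathbb E\{(1-\mu^2)/\pi\}\ge1$. With $\tau=\mathbb E(\varphi\mid\Lambda)$, a cluster sum has variance $n_g\operatorname{Var}\varphi+n_g(n_g-1)\operatorname{Var}\tau$. Therefore

$$
\Omega_n\ge1,\qquad \sigma_n^2\le C/n+\kappa\operatorname{Var}(\tau)/G.\tag{9}
$$

The law of the observed data given the $\Lambda_g$ will involve no unknown parameter. It therefore suffices to find two priors with these properties:

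- Their values of $\theta$ lie on opposite sides of an interval of length $2\Delta$.
- Their induced laws of $(\Lambda_g)_{g\le G}$ are within total variation $1/2$.
- On both supports, $A\sigma_n\le\Delta/2$.

The reduction to testing then gives a law under which $|\check\theta-\theta|\ge\Delta\ge A\sigma_n+\Delta/2$ with probability at least $1/4$.

For the Hellinger distance $H^2=\int(\sqrt{p_1}-\sqrt{p_2})^2$, we use subadditivity of $H^2$ over products, the bound $\mathrm{TV}\le H$, and

$$
H^2\le\int\frac{(p_1-p_2)^2}{p_1+p_2}\le2H^2.\tag{10}
$$

Below, $c_1$ is a sufficiently small constant.

### E.1 The case $\xi=\max(\xi_1,\xi_2)$

Split $[0,1]^d$ into $k\le G$ equal cubes $Q_j$. Let $B\not\equiv0$ be smooth and compactly supported in $(0,1)^d$, with $|B|\le1$ and $\int B=0$. Let $B_j$ be its copy on $Q_j$, with the same height. Fix sign vectors $\lambda,\lambda'\in\{\pm1\}^k$ and amplitudes $0\le a\le c_1k^{-\alpha/d}$ and $0\le b\le c_1k^{-\beta/d}$.

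The latent variable is $\Lambda=(j,U,V)$, with $j$ uniform on $[k]$. Given $j$, the signs $U,V$ are independent with means $a\lambda_j$ and $b\lambda_j'$. Members have $W$ uniform on $Q_j$ and

$$
p=\tfrac12+\tfrac14UB_j,\qquad z=\tfrac14VB_j .
$$

On $Q_j$ this gives

$$
\pi=\tfrac12+\tfrac14a\lambda_jB_j,\qquad \mu=\frac{b\lambda'_jB_j}{2+a\lambda_jB_j},
$$

so Assumption 2 holds. Using $\int B=0$, we find

$$
\theta=-\frac{ab}{k}\sum_j\lambda_j\lambda_j'\int\frac{B^2}{2(2+a\lambda_jB)},\qquad \tau=k\int_{Q_j}\Big\{\mu\Big(1-\frac p\pi\Big)+z\Big(\frac1\pi-2\Big)\Big\}.\tag{11}
$$

In particular, $|\tau|\le C(a+b)$.

**Indistinguishability.** Both priors draw $\lambda$ uniformly. One sets $\lambda'=\lambda$ and the other $\lambda'=-\lambda$, so we may take $\Delta=ab\int B^2/6$.

Given the cube labels of the clusters, different cubes are independent under each mixture. For a cube containing $r$ clusters, define

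$$
\mathsf e_a\pm\mathsf o_a=\prod_{g}(1\pm aU_g),\qquad \mathsf e_b\pm\mathsf o_b=\prod_g(1\pm bV_g),
$$

with products over those clusters. Let $\mathbb E_0$ denote expectation under uniform signs. Applying (10) to the two densities $\mathsf e_a\pm\mathsf o_a$ gives

$$
\mathbb E_0(\mathsf o_a^2/\mathsf e_a)\le2r\big(1-\sqrt{1-a^2}\big)\le2ra^2.\tag{12}
$$

The two mixtures have densities $\mathsf e_a\mathsf e_b\pm\mathsf o_a\mathsf o_b$ in this cube. By (10) and (12), their squared Hellinger distance is at most $8r^2a^2b^2$. The expected sum of $r^2$ over the cubes is at most $2G^2/k$, so overall

$$
H^2\le16a^2b^2G^2/k .
$$

The total variation is thus at most $1/2$ when $ab=\sqrt k/(8G)$.

**Choice of amplitudes.** Take $k\sim\eta G^{1-\xi}$ for a small constant $\eta$. Give the smoother function the amplitude $c_1k^{-\bar s/d}$, and give the other the amplitude $k^{1/2+\bar s/d}/(8c_1G)$. Their product is $\sqrt k/(8G)$, and the following hold.

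- Since $\xi\ge\xi_1$, the second amplitude is at most $c_1k^{-\underline s/d}$ for small $\eta$.
- Since $\xi\ge\xi_2$, the first amplitude is at least $c\,\eta^{-\bar s/d}G^{-1/2}$.
- By (1), the second amplitude multiplied by $\sqrt G$ tends to infinity.

By (9),

$$
\sigma_n\le\frac C{\sqrt n}+C\,ab\Big(\frac1{a\sqrt G}+\frac1{b\sqrt G}\Big),\qquad\text{while}\quad \Delta\asymp ab\asymp\sqrt\eta\,G^{-(1+\xi)/2}.
$$

Choosing $\eta$ small in terms of $A$, and then $C_A$ large, gives $A\sigma_n\le\Delta/2$.

### E.2 The case $\xi=\xi_3$

Let $Q_0$ be the half of $[0,1]^d$ on which $w_1>1/2$. Let $\chi$ be smooth and supported in its interior, with $\int\chi=1$. Split the other half into $k$ equal cubes $Q_j$, where $10G\le k\le CG$. Now take a smooth, compactly supported bump with $0\le B\le1$ and $\bar B=\int B>0$, and put $a=k^{-\underline s/d}$. The parameters are a small number $\vartheta$ and a vector $\lambda\in[-1,1]^k$.

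Each cluster has two independent slots $r=1,2$. Slot $r$ consists of a uniform label $j_r\in[k]$, an independent fair sign $U_r$, and a sign $V_r$ with conditional mean $t(\lambda_{j_r})$. A member falls uniformly in $Q_0$ with probability $1/2$. Otherwise it picks a slot at random and falls uniformly in $Q_{j_r}$. The slots are specified as follows.

*If $\beta\le\alpha$*, put

$$
t(\lambda)=a\lambda,\qquad p=\tfrac12-\tfrac14U_r,\qquad z=c_1V_rB_{j_r}.
$$

Then $\pi=1/2$ and $\mu=2c_1a\lambda_jB_j$ on $Q_j$. The mean of $\varphi$ in slot $r$ is $c_1\bar B(2V_r+aU_r\lambda_{j_r})$.

*If $\alpha<\beta$*, put $p=\frac12+c_1V_rB_{j_r}$ and $z=c_1U_r$, and define $t(\lambda)$ by

$$
\int\big(\tfrac12+c_1tB\big)^{-1}=2+c_1\bar Ba\lambda .
$$

The left side has derivative at most $-c_1\bar B$ in $t\in[-1,1]$. So the solution exists, with $t(0)=0$ and $|t'|\le a$. Then $\pi=\frac12+c_1t(\lambda_j)B_j$ and $\mu=0$ on $Q_j$. The mean of $\varphi$ in slot $r$ is $c_1U_r(2+c_1\bar Ba\lambda_{j_r})$.

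In either case, slot $r$ contributes $\ell_r+\rho U_r\lambda_{j_r}$ to $\tau$. Here $\ell_r$ is a known function of $(U_r,V_r)$ with $|\ell_r|\le c_1$, and $ca\le\rho\le c_1a$. Let $\Lambda$ consist of the two slots together with

$$
T=\vartheta-\rho(U_1\lambda_{j_1}+U_2\lambda_{j_2}).
$$

On $Q_0$ put $p=1/2$ and $z=y\chi/2$, where $y=T-\ell_1-\ell_2$. There $\pi=1/2$ and $\mu=(\mathbb Ey)\chi$. For small $c_1$ and $\vartheta$, the construction is valid and satisfies Assumption 2.

The region $Q_0$ contributes $y$ to $\tau$, so $\tau=\vartheta$ identically. Thus $\theta=\vartheta$, the influence values are uncorrelated, and $\sigma_n\le C/\sqrt n$.

**Indistinguishability.** Under both priors, draw the $\lambda_j$ independently with density $\frac{15}{16}(1-\lambda^2)_+^2$. Compare $\vartheta=0$ with $\vartheta=2\Delta=\eta\rho/\sqrt G$, where $\eta$ is a small constant.

Condition on all labels and all $U$'s, whose law is free of the parameters. View each cluster as an edge $\{j_1,j_2\}$ of a multigraph on $[k]$. The expected number of cycles of length $l\ge1$ is at most $(2G/k)^l$. So the graph is a forest with probability at least $3/4$.

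On that event, root each tree and set $v_j=0$ at the roots. Moving away from the roots, solve

$$
U_{g1}v_{j_{g1}}+U_{g2}v_{j_{g2}}=1\qquad\text{for every }g .
$$

Then $|v_j|$ is at most the depth of $j$. Put $u=\eta v/\sqrt G$. Under the second prior,

$$
T_g=-\rho\sum_{r}U_{gr}(\lambda-u)_{j_{gr}} .
$$

This is the same function of $\lambda-u$ as $T_g$ is of $\lambda$ under the first prior. It therefore suffices to compare the law of $(\lambda,V)$ under the first prior with that of $(\lambda-u,V)$ under the second.

The square root of the prior density is Lipschitz with compact support. So shifting coordinate $j$ costs at most $Cu_j^2$ in $H^2$. Extend $t$ to be constant on either side of $[-1,1]$. For $a\le1/2$ it is 1-Lipschitz with $|t|\le1/2$, so changing the conditional mean of $V_{gr}$ costs at most $Cu_{j_{gr}}^2$. Let $d_g$ be the depth of the deeper endpoint of edge $g$. The triangle inequality gives

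$$
H^2\le C\sum_ju_j^2+C\sum_{g,r}u_{j_{gr}}^2\le\frac{C\eta^2}{G}\sum_gd_g^2 .
$$

Each edge $g$ ends a distinct directed path of length $d_g$ from a root. The expected number of directed paths of length $l$ is at most $k(2G/k)^l\le2G\cdot5^{1-l}$. Hence $\mathbb E[\sum_gd_g^2;\ \text{forest}]\le CG$.

The total variation between the mixtures is therefore at most $1/4+C\eta\le1/2$. Finally, $\Delta\asymp G^{-1/2-\underline s/d}=G^{-(1+\xi)/2}$, and $A\sigma_n\le\Delta/2$ once $C_A$ is large. $\square$

## F Proofs of Corollaries 2 and 3

Since $\Omega_n\ge\omega$, we have $G^{-1-\xi}/\sigma_n^2\le m/(\omega G^\xi)$. Theorem 1 with fixed $\epsilon$ gives boundedness when $m=O(G^\xi)$. With $\epsilon$ as in Corollary 1, it gives the bound on the limit superior. If $m/G^\xi$ is unbounded, Theorem 2 shows that the sequence is at least $A^2/4$ infinitely often, for every $A$. This proves Corollary 2.

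For Corollary 3, use the first construction in Appendix E.2 with the given $a$. The choice $a=k^{-\underline s/d}$ was needed only for smoothness. We have $|\mathbb Ey|\le|\vartheta|+c_1a$, so $\|\mu\|_\infty\le a$ for small $c_1$. The separation is $\Delta\asymp a/\sqrt G$. $\square$

## G Proof of Theorem 3

**Part 1.** Define $J$, $\delta$ and $M$ with $\zeta$ in place of $\xi$, and take $\epsilon=(m/G^\zeta)^{1/4}$. Obtain $\hat h$ from (3) on fold 1. Obtain $\hat f$ from (3) on fold 2, with $Z$ in place of $Z'$. Let $\check\theta$ be the average of $\varphi_{\hat f,\hat h}$ over the evaluation set.

The proof of Lemma 1 applies to both fits. By the definition of $\zeta$, we have $2^{-J\underline s}\le\delta$ and $2^{-J(\alpha+\beta)}\le\delta/\sqrt N$. By (2), the conditional bias is, up to sign,

$$
\langle\hat f-\Pi_Jf_0,\hat h-\Pi_Jh_0\rangle+\langle f_0-\Pi_Jf_0,h_0-\Pi_Jh_0\rangle .
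$$

By independence of the fits given the permutation, its root mean square is at most $C\delta/\sqrt N$.

Lemma 1 also gives $\sup_w\mathbb E\{\hat h(w)-h_0(w)\}^2\le C$. Using independence again, $\mathbb EP(\varphi_{\hat f,\hat h}-\varphi)^2\le C\delta^2$. Let $\theta_I^*$ be the average of $\varphi$ over the evaluation set. By (8),

$$
\mathbb E(\check\theta-\theta_I^*)^2\le C\delta^2/N=o(1/n).
$$

Finally, $\theta_I^*-\theta_n^*$ is a linear combination of the centered cluster sums of $\varphi$. The coefficient is $-1/n$ for a training cluster and $O(\epsilon/n)$ for any other. Each cluster is used for training with probability at most $4\epsilon$. Hence $\mathbb E(\theta_I^*-\theta_n^*)^2\le C\epsilon\sigma_n^2$, which proves Part 1.

**Part 2.** If $|\alpha-\beta|\le d/2$, then $\zeta=\xi$. Theorem 2 with $A=4$ gives a law with $\operatorname{rms}(\check\theta-\theta)\ge2\sigma_n$, and hence $\operatorname{rms}(\check\theta-\theta_n^*)\ge\sigma_n$.

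Otherwise $\zeta=2\underline s/(2\underline s+d)$. Use the construction of Appendix E.1 with $k\sim G^{1-\zeta}$. Give the smoother function amplitude zero, and give the rougher one amplitude $a_0=c_1k^{-\underline s/d}$. Draw the signs of the rougher function uniformly, and call them $\lambda_j$. Then $a_0^2\asymp G^{-\zeta}$, so (9) gives $\sigma_n^2\le Ca_0^2/G$.

One of $U_g,V_g$ is now a fair sign, independent of $\lambda$ and of all other latent coordinates. Call it $S_g$. By (11),

$$
\tau_g=(\text{a known function of }\Lambda_g)+\rho\,S_g\lambda_{j_g},\qquad |\rho|\asymp a_0 .
$$

Explicitly, $\rho=-a_0\int B^2/4$ if $\mu$ is the rougher function, and $\rho=-a_0\int B^2/(4-a_0^2B^2)$ otherwise.

Let $\Lambda$ collect all latent variables. The conditional mean $\mathbb E(\check\theta\mid\lambda,\Lambda)$ depends on $\Lambda$ alone, whereas $\mathbb E(\theta_n^*\mid\lambda,\Lambda)=n^{-1}\sum_gn_g\tau_g$. The $\lambda_j$ are independent given $\Lambda$, and their posterior does not involve the $S_g$. By Jensen's inequality, the Bayes risk satisfies

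$$
\mathbb E(\check\theta-\theta_n^*)^2\ge\mathbb E\operatorname{Var}\Big(\frac\rho n\sum_gn_gS_g\lambda_{j_g}\,\Big|\,\Lambda\Big)=\frac{\rho^2}{n^2}\sum_gn_g^2\,\mathbb E\operatorname{Var}(\lambda_{j_g}\mid\Lambda).
$$

In a cube containing $r$ clusters, the posterior mean of the sign is $\mathsf o_{a_0}/\mathsf e_{a_0}$. By (12), the expected posterior variance is at least $1-2ra_0^2$. The cube of cluster $g$ has $\mathbb Er\le1+G/k$, and $a_0^2G/k\to c_1^2$. So each expectation on the right is eventually at least $1/2$.

Since $\sum_gn_g^2/n^2\ge1/G$, the Bayes risk is at least $ca_0^2/G$. Some law in the support of the prior therefore has $\mathbb E(\check\theta-\theta_n^*)^2\ge c\sigma_n^2$. $\square$
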